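# SIZING, SHIFTING, AND THE ω-COMPLEXITY OF CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis and Wolkowicz proposed the ratio $\omega(A)$ of the arithmetic and geometric means of the eigenvalues as a condition number. For quadratics in $n$ variables, $n\log\omega$ is known to bound the number of conjugate gradient steps. We show that it also controls the cost of minimizing a general convex $C^2$ function. Suppose that, at each point, the Hessian is positive definite and either it or its inverse satisfies $n\log\omega\le\Omega$. Then relative accuracy $\epsilon$ in function value is reached with a number of gradients polynomial in $\Omega$ and $\log(1/\epsilon)$ and independent of $n$. No modulus of continuity or uniform bounds for the Hessian are needed. The method sizes a metric and corrects it by rank-one updates of weak secant type. More generally, let the Hessians, or their inverses, range over any orthogonally invariant convex set. Then the deterministic oracle complexity is bounded by a fixed polynomial in $\log(1/\epsilon)$ and the complexity of the quadratics in the same class. One method attains this bound for all such sets.

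**Key words.** conditioning, oracle complexity, convex minimization, sizing, weak secant updates, variable metric methods

**AMS subject classifications.** 65K05, 90C25, 90C53, 90C60

## 1. Introduction.

We study the number of evaluations needed for the problem

$$f^*=\min_{x\in\mathbb R^n}f(x),$$

where $f$ is convex and $C^2$. An evaluation returns $f$ and $\nabla f$ at one point. Methods are deterministic and use exact arithmetic. They are given $x_0$, $R$ and $L$ such that

$$\|x^*-x_0\|\le R\ \text{ for some minimizer }x^*,\qquad \|\nabla f(x)\|\le L\ \text{ whenever }\|x-x_0\|\le2R.\tag{1.1}$$

For $0<\epsilon<1$, an *$\epsilon$-solution* is a point with $f(x)-f^*\le\epsilon LR$.

Dennis and Wolkowicz [1] argued that the conditioning of a symmetric positive definite (s.p.d.) matrix should be judged from its whole spectrum. In place of the usual condition number $\kappa$ they used

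$$\omega(A)=\frac{\operatorname{trace}(A)/n}{\det(A)^{1/n}},$$

applying it both to Hessian approximations and to their inverses. For a quadratic with $n\log\omega(\nabla^2f)\le\Omega$, Kaporin [2] proved that $O(\Omega+\log(1/\epsilon))$ conjugate gradient steps reduce the residual by the factor $\epsilon$. See [3] for the effect of isolated eigenvalues at both ends of the spectrum, and [4] for recent work on $\omega$. Since $\kappa$ can be exponential in $\Omega$, Kaporin's bound can be far better than any bound by a power of $\kappa$.

We ask whether this advantage survives when $f$ is not quadratic and $\omega$ is bounded only point by point. The exceptional eigenvectors may then turn as $x$ moves, so there is no fixed subspace to learn. Also, $\omega$ ignores scale, so the size of the Hessian may vary enormously from place to place.

The classical bounds for convex functions grow like a power of $n$, of $1/\epsilon$, or of a global condition number [5], [6]. The measure $\psi(A)=\operatorname{trace}(A)-\log\det(A)$ of [7] has led to explicit rates for the BFGS method, which involve a global condition number or a quantitative continuity assumption on the Hessian [8], [9], [10]. Liu et al. [11] exploit pointwise eigenvalue decay, assuming a Lipschitz Hessian in the nonquadratic case. Gladin [12] adapts cutting planes to low-dimensional structure in the observed gradients. Closest to our setting is the geometric median algorithm of Cohen et al. [13]. It uses the fact that the Hessian of that particular objective, after smoothing, is well conditioned outside one direction.

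Our main results are in §5. If $n\log\omega\le\Omega$ holds at each point for the Hessian or its inverse, and $\Omega\ge1$, then

$$O\big(\Omega^6\log(2\Omega)\log^4(2/\epsilon)\big)$$

evaluations suffice. We also show that the passage from quadratics to convex functions rests on only two properties of $\omega$: it depends on the spectrum alone, and its sublevel sets are convex. For every measure with these properties, the nonquadratic problem is at most polynomially harder than the quadratic one, up to the factor $\log^4(2/\epsilon)$.

In §2 we introduce the condition number that remains when a few eigenvalues are discarded at each end of the spectrum. In §3 we show that a pointwise bound on it restricts the shape of the level sets, with constants independent of $n$. This is related to the theorem of Kovalev and Maldonado [14] that convex functions with quasiconformal gradients have round sections, although our level sets can be arbitrarily eccentric.

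The method is given in §4. It follows the pattern recommended in [1], which is to size once and then shift. Its projection and aggregation steps come from level methods [15], [16], and its shifts are space dilations in the sense of Shor [17]. The potential in the analysis is the S-divergence [18]. We discuss an example and the limits of the results in §6.

## 2. Preliminaries.

Write $\lambda_1(A)\ge\dots\ge\lambda_n(A)$ for the eigenvalues of a symmetric matrix, and let $\|u\|_A^2=u^TAu$. The unit ball of a subspace $V$ is $\mathbb B_V$, and $\mathbb B$ is the unit ball of $\mathbb R^n$. All constants hidden in $O(\cdot)$ are absolute.

For an integer $k\ge1$ and $\theta\ge1$, let $\mathcal K(k,\theta)$ consist of the positive semidefinite matrices with

$$\lambda_k(A)\le\theta\,\lambda_{n+1-k}(A).$$

When $2k>n$, no restriction is imposed. These sets increase with $k$ and $\theta$. Define

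$$\chi(A)=\min\{k:\ A\in\mathcal K(k,k)\}\le n.$$

For a set $\mathcal C$ of matrices, $\chi(\mathcal C)$ is the maximum of $\chi$ on $\mathcal C$. We also write $\chi(f)=\max_x\chi(\nabla^2f(x))$.

PROPOSITION 2.1. *The sets $\mathcal K(k,\theta)$ have the following properties.*

(i) *An* s.p.d. *matrix belongs to $\mathcal K(k,\theta)$ if and only if its inverse does.*

(ii) *If $A\in\mathcal K(k,\theta)$ and $\alpha\ge0$, then $A+\alpha I\in\mathcal K(k,\theta)$, and $A+\alpha I+vv^T\in\mathcal K(k+1,\theta)$ for every $v$.*

(iii) *If $A$ is* s.p.d. *and $n\log\min\{\omega(A),\omega(A^{-1})\}\le\Omega$, then $A\in\mathcal K(\lfloor\Omega\rfloor+1,30)$.*

*Proof.* Part (i) is immediate. Part (ii) follows from $\theta\ge1$ and interlacing.

For (iii), we may assume by (i) that $n\log\omega(A)\le\Omega$. Let $t_i$ be the eigenvalues divided by their mean. Then

$$\sum_i(t_i-1-\log t_i)=n\log\omega(A).$$

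Each term is nonnegative, and it exceeds one if $t_i\notin(e^{-2},4)$. Thus at most $\lfloor\Omega\rfloor$ of the $t_i$ lie outside this interval. Finally, $4e^2<30$. □

We use the weak secant update of [1, Theorem 4.2]. For $M$ s.p.d., $v\ne0$ and $b>0$, it is

$$M_+=M+\frac{b-v^TMv}{(v^TMv)^2}Mvv^TM,\qquad M_+^{-1}=M^{-1}+\Big(\frac1b-\frac1{v^TMv}\Big)vv^T.\tag{2.1}$$

The matrix $M_+$ is s.p.d. and satisfies $v^TM_+v=b$. Let $B$ be the current metric and $H=B^{-1}$. A *direct shift* applies (2.1) to $B$ along a step. An *inverse shift* applies it to $H$, here along a normalized gradient. In [1] the value $b$ is an observed curvature. We will instead set it by fixed thresholds.

## 3. Level sets.

This section contains the only use of second derivatives in the upper bounds. It shows that a level set that is wide in $2k$ directions at a point is wide there in all but $4k$ directions.

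THEOREM 3.1. *Let $f$ be convex and $C^2$, with minimum $f^*$ and with $\nabla^2f(x)\in\mathcal K(k,\theta)$ for all $x$. Let $S=\{f\le\ell\}$ and $\Delta>0$, and suppose that*

$$f(c)\le\ell-\Delta/2,\qquad \ell\le f^*+3\Delta.$$

*Put $d=2k$. If $c+\rho\mathbb B_X\subset S$ for some $\rho>0$ and some subspace $X$ of dimension $d$, then*

$$c+r\mathbb B_V\subset S,\qquad r=\frac{\rho}{512\,d^{3/2}\theta^{1/2}},$$

*for some subspace $V$ of codimension at most $2d$.*

*Proof.* Take $c=0$. We may assume $n>2d$, since otherwise $V=\{0\}$ works. The polar set

$$S^\circ=\{g:\ g^Tu\le1\text{ for all }u\in S\}$$

is compact, and its polar is $S$. Let $\Pi$ be the orthogonal projector onto $X^\perp$. Suppose that $\Pi S^\circ$ lies within distance $1/r$ of a subspace $Y'$ of dimension less than $d$. Then $V=(X+Y')^\perp$ has the required property. We assume that there is no such $Y'$ and obtain a contradiction.

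Choose $g_1,\dots,g_d\in S^\circ$ so that the vectors $y_i=\Pi g_i$ span a parallelepiped of maximal volume. This volume is positive. By maximality, no point of $\Pi S^\circ$ is farther than $y_i$ from the span of the other $y_j$. The distance of $y_i$ from that span therefore exceeds $1/r$.

Let $Y$ be the span of the $y_i$, and use orthonormal coordinates in $X$ and in $Y$. Let $N$ be the $d\times d$ matrix with columns $y_i$. The norms of the rows of $N^{-1}$ are the reciprocals of the distances just considered, so

$$\|N^{-1}\|_F\le r\sqrt d.\tag{3.1}$$

We next note that

$$f(u)\ge f^*+\tfrac\Delta2(g^Tu-1)\qquad(g\in S^\circ,\ u\in\mathbb R^n).\tag{3.2}$$

This is clear if $v=g^Tu\le1$. If $v>1$, then $u/v$ is not interior to $S$, so $f(u/v)\ge\ell$. Convexity along the ray from $0$ gives $f(u)\ge\ell+(v-1)\Delta/2$.

Let $\tilde f(u)=f(u)+\Delta\|u\|^2/\rho^2$. Its Hessians are s.p.d. and lie in $\mathcal K(k,\theta)$. Consider the partial Legendre transform

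$$G(a,\tau)=\min_{b\in Y}\Big\{\tilde f(a+b)-\tfrac\Delta2\,b^TN\tau\Big\}$$

on the box given by $a\in X$, $|a_i|\le\rho/\sqrt d$ and $\tau\in[0,1/d]^d$.

Taking $b=0$ gives $G\le\ell+\Delta$. Put $g=\sum\tau_ig_i\in S^\circ$. Since $-a\in S$, we have

$$b^TN\tau=g^Tb\le g^T(a+b)+1.$$

Hence (3.2) gives $G\ge f^*-\Delta$. The oscillation of $G$ on the box is therefore at most $5\Delta$.

By the implicit function theorem, $G$ is $C^2$. If $A$ is the Hessian of $\tilde f$ at the minimizing point $a+b$, then

$$G_{aa}=\Sigma:=A_{XX}-A_{XY}A_{YY}^{-1}A_{YX},\qquad G_{\tau\tau}=-\tfrac{\Delta^2}4N^TA_{YY}^{-1}N.$$

Thus $G$ is convex in $a$ and concave in $\tau$.

Consider a convex or concave function with oscillation at most $5\Delta$ on an interval of length $h$. On the middle half of the interval its slope is at most $20\Delta/h$ in absolute value. The mean absolute value of its second derivative there is consequently at most $80\Delta/h^2$. Apply this to each coordinate of $G$, and average over the concentric box of half the size. The means of $\operatorname{trace}G_{aa}$ and $-\operatorname{trace}G_{\tau\tau}$ are at most $20\Delta d^2/\rho^2$ and $80\Delta d^3$, respectively.

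Both quantities are nonnegative, so at some single point each is at most twice its bound. At that point,

$$\operatorname{trace}\Sigma\le\frac{40\Delta d^2}{\rho^2},\qquad \|A_{YY}^{-1/2}N\|_F^2\le\frac{640d^3}\Delta.$$

By (3.1) and the Cauchy–Schwarz inequality,

$$\operatorname{trace}A_{YY}^{-1/2}\le(640/\Delta)^{1/2}d^2r.$$

Among $d=2k$ nonnegative numbers, at least $k$ are at most twice their mean. Hence $A_{YY}$, and by interlacing $A$, has $k$ eigenvalues at least $\Delta/(2560d^2r^2)$.

Likewise $\Sigma$ has $k$ eigenvalues at most $80\Delta d/\rho^2$. For $a'\in X$, the vector $u=a'-A_{YY}^{-1}A_{YX}a'$ satisfies $u^TAu=a'^T\Sigma a'$ and $\|u\|\ge\|a'\|$. The minimax principle gives $\lambda_{n+1-k}(A)\le80\Delta d/\rho^2$. Therefore

$$\frac{\lambda_k(A)}{\lambda_{n+1-k}(A)}\ge\frac{\rho^2}{204800\,d^3r^2}=\frac{262144}{204800}\,\theta>\theta,$$

which is the desired contradiction. □

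## 4. Sizing and shifting.

By translation and scaling, take $x_0=0$ and $R=L=1$. Replace $f$ by

$$f(x)+\max\{0,\|x\|^2-1\}^3.$$

The new function is convex and $C^2$, is at least as large as the old one, and has the same minimum. It suffices to minimize it to absolute accuracy $\epsilon$. If the old Hessians lie in $\mathcal K(k,\theta)$, the new ones lie in $\mathcal K(k+1,\theta)$ by Proposition 2.1(ii). In the algorithm and in the proofs of the two lemmas, $f$ denotes the new function.

Every level set $S=\{f\le\ell\}$ with $\ell\le f^*+2$ lies in $2\mathbb B$, where $\|\nabla f\|\le109$. In particular, $S$ has diameter at most $4$. Since $109/128<7/8$,

$$f(c)\le\ell-\tfrac78\Delta\quad\Longrightarrow\quad c+2^{-7}\Delta\,\mathbb B\subset S.\tag{4.1}$$

Given $k$, $\theta$ and $\epsilon$, set

$$d=2k+2,\qquad J=\lceil\log_2(2^{13}/\epsilon)\rceil,\qquad m=6dJ,$$

$$t=\frac1{16m},\qquad P=2^{16}d^{3/2}\theta^{1/2},\qquad\Lambda=\frac{8P}t.$$

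The algorithm runs in cycles. Between cycles it keeps an approximate minimizer $x$, a gap estimate $\Delta$, a size $\sigma$, and an auxiliary point $z$. Initially $x=z=0$, $\Delta=1/2$ and $\sigma=2^{-12}$. It returns $x$ as soon as $2\Delta\le\epsilon$.

Within a cycle, put

$$\ell=f(x)+\Delta,\qquad S=\{f\le\ell\},\qquad T=\{f\le f(x)-\Delta\}.$$

The cycle maintains a center $c$ and a half-space $\{u:w^T(u-c)\le-1\}$ containing $T$. Whenever it evaluates a point with value at most $f(x)-\Delta/8$, it ends at once with a *descent exit*.

**One cycle.** Set

$$c=x+\frac{z-x}{16},\qquad H=\sigma^2I,\qquad Z=0,\qquad w=\frac{\nabla f(c)}{f(c)-f(x)+\Delta}.$$

Then repeat the following steps, with $B=H^{-1}$.

1. If $\|w\|<1/4$, take the *certificate exit*. Otherwise, if $Z$ has at least $d$ eigenvalues $\ge P^2\sigma^2$, take the *sizing exit*.

2. Put
$$p=-\frac{Hw}{w^THw},\qquad D=\|p\|_B=\frac1{\|w\|_H},\qquad\alpha=\min\Big\{\frac12,\frac\Lambda D\Big\},\qquad s=\alpha p.$$
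Evaluate $f(c+s)$ and $g=\nabla f(c+s)$. Let $\beta=\ell-f(c+s)+g^Ts$ and $y=g/\beta$.

3. Perform the first of the following operations that applies.

   (a) *Direct shift.* If $D\ge2\Lambda$ and $f(c+s)\le\ell$, set
   $$H\leftarrow H+t^2ss^T,\quad Z\leftarrow Z+t^2ss^T,\quad c\leftarrow c+ts,\quad w\leftarrow\frac w{1-t\alpha}.$$

   (b) *Inverse shift.* If $y^THy\ge64$, set
   $$H\leftarrow H-\frac{63}{64}\,\frac{Hyy^TH}{y^THy}.$$

   (c) *Aggregation.* Let $p'$ be the point of least $B$-norm in
   $$\{u:\ w^Tu\le-1,\ \ y^Tu\le1-2\Delta/\beta\},$$
   and set $w\leftarrow-Bp'/\|p'\|_B^2$. If this set is empty, take the certificate exit.

The run *fails* as soon as one cycle has made $m$ shifts.

**Between cycles.** After a sizing exit, set $z\leftarrow c$ and $\sigma\leftarrow4\sigma$. After a descent exit, replace $x$ by the point found. After a certificate exit, halve $\Delta$. In the last two cases, continue with

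$$z\leftarrow x+(z-x)/4,\qquad\sigma\leftarrow\sigma/4.$$

If now $\sigma<2^{-11}\Delta$, reset $z=x$ and $\sigma=2^{-11}\Delta$.

A direct shift records a direction in which $S$ is long. The accompanying move of $c$ makes that length available on both sides of the center. An inverse shift records a direction in which $S$ is thin near $c$.

The first lemma needs no assumption on the spectrum.

LEMMA 4.1. *For any $k$ and $\theta$, the algorithm returns or fails within $O(P^2m^3J\log P)$ evaluations. If it returns, $x$ is an $\epsilon$-solution. At the start of every cycle,*

$$f(x)-f^*\le2\Delta,\qquad z\in S,\qquad2^{-11}\Delta\le\sigma\le1,\tag{4.2}$$

*and during the cycle,*

$$f(c)\le f(x)+\Delta/8,\qquad\operatorname{trace}Z\le1,\qquad w^T(u-c)\le-1\quad(u\in T).\tag{4.3}$$

*Proof.* The relations (4.2) hold initially. Assume them for a given cycle.

At the start of the cycle, $f(c)\le f(x)+\Delta/16$. A direct shift moves $c$ the fraction $t$ of the way to a point of $S$. After $j\le m$ such moves,

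$$f(c)\le f(x)+\Delta/16+jt\Delta\le f(x)+\Delta/8.$$

These steps have $\|s\|\le4$, so $\operatorname{trace}Z\le16mt^2\le1$.

Convexity gives $\beta\ge\ell-f(c)\ge7\Delta/8$ and

$$y^T(u-c)\le1\quad(u\in S),\qquad y^T(u-c)\le1-2\Delta/\beta\quad(u\in T).\tag{4.4}$$

The last part of (4.3) holds initially by convexity. It is preserved in (a) because $w^Ts=-\alpha$. It is preserved in (c) by (4.4) and the optimality condition for $p'$.

Since $T\subset S$ and $c\in S$, a certificate exit implies that $T$ is empty. Hence $f(x)-f^*\le\Delta$ before $\Delta$ is halved.

After a descent or certificate exit, with $x$ denoting the updated point,

$$x+\tfrac14(S-x)\subset S_{\rm new}.\tag{4.5}$$

Indeed, on the left-hand set $f$ exceeds $f(x)$ by at most $(\ell-f(x))/4$. In terms of the old $\Delta$, this is at most $3\Delta/4$ after descent and equals $\Delta/4$ after a certificate.

A sizing exit requires $P\sigma\le1$, so the new $\sigma$ is at most one. This proves (4.2) for the next cycle, and also the correctness of the output.

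We now count aggregations. Put

$$e=f(c+s)-f(x)>-\Delta/8,\qquad\gamma=g^Ts,\qquad\nu=y^Tp-1+2\Delta/\beta.$$

Then

$$\beta=\Delta-e+\gamma,\qquad\beta\nu=(1/\alpha-1)\gamma+e+\Delta.$$

If $D<2\Lambda$, then $\alpha=1/2$ and $\beta\nu=\beta+2e\ge5\beta/7$. If $D\ge2\Lambda$ and (a) does not apply, then $e>\Delta$. In that case $\gamma>\beta$ and $\nu\ge1/\alpha-1\ge D/(2\Lambda)$. In both cases $\nu\ge D/(3\Lambda)$.

In (c) we have $\|y\|_H<8$, and so $\|p'-p\|_B\ge D/(24\Lambda)$. Also, $w^Tp'\le-1$ gives $p^TB(p'-p)\ge0$. The new value of $D$ is $\|p'\|_B$. Thus each aggregation multiplies $D^2$ by at least $1+(24\Lambda)^{-2}$.

At the start of the cycle, $D\ge\Delta/128$. An inverse shift does not decrease $D$. In a direct shift $\|s\|_B=\Lambda$, so $H_+\preceq(1+64P^2)H$, and $D$ is divided by at most $18P$.

Finally, $H\succeq64^{-m}\sigma^2I$ throughout, so $D\le4\cdot8^m/\sigma$ whenever step 2 is reached. Since $\Delta>\epsilon/2$, a cycle has

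$$O(\Lambda^2m\log P)=O(P^2m^3\log P)$$

iterations.

At most $J$ values of $\Delta$ are used. Each allows at most sixteen descent exits and one certificate exit, and each such exit divides $\sigma$ by at most four. Since $\sigma$ starts at $2^{-12}$ and never exceeds one, there are at most $17J+6$ sizing exits. The number of cycles is therefore $O(J)$. □

LEMMA 4.2. *The run does not fail if the Hessians of the original function lie in $\mathcal K(k,\theta)$. It also does not fail if $P\ge2^{12}/\epsilon$, whatever the Hessians are.*

*Proof.* We show by induction that, at the start of each cycle,

$$z+16\sigma\mathbb B_V\subset S\quad\text{for some }V\text{ of codimension at most }2d.\tag{4.6}$$

Initially, and after a reset, this follows from (4.1) with $V=\mathbb R^n$. Descent and certificate exits preserve it by (4.5). It remains to show that a cycle satisfying (4.6) does not fail, and that a sizing exit preserves (4.6).

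Put $\sigma_0=2^{-11}\Delta$, and let $M_0$ be the convex hull of $\sigma\mathbb B_V$ and $\sigma_0\mathbb B$. By (4.6) and (4.1), the initial center satisfies $c+M_0\subset S$.

If $c+M\subset S$ and both $c$ and $c+s$ belong to $S$, then convexity gives

$$(c+ts)+(1-2t)M+t[-s,s]=(1-2t)(c+M)+2t[c,c+s]\subset S.$$

Also $(1-2t)^m\ge7/8$. After direct shifts along $s_1,\dots,s_j$, the current center therefore satisfies

$$c+\tfrac78\Big(M_0+t\sum_{l=1}^j[-s_l,s_l]\Big)\subset S.\tag{4.7}$$

Let $E_0$ equal $\sigma^2I$ on $V$ and $\sigma_0^2I$ on $V^\perp$, and put $E=E_0+Z$. By (4.4) and (4.7), the vector $y$ in step 2 satisfies

$$\max_{u\in M_0}y^Tu+t\sum_l|y^Ts_l|\le\tfrac87.$$

It follows that

$$y^TEy\le2(8/7)^2<3.\tag{4.8}$$

Consider the potential

$$\Psi=\log_2\det\frac{H+E}2-\frac12\log_2\det H-\frac12\log_2\det E.$$

It is nonnegative by concavity of $\log\det$. It is unchanged when $(H,E)$ is replaced by $(B,E^{-1})$. Its initial value is at most $2d\log_2(\sigma/\sigma_0)$.

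An inverse shift gives

$$B_+=B+\frac{63\,yy^T}{y^THy}\preceq B+yy^T.$$

This multiplies $\det B$ by $64$. By (4.8), it multiplies $\det(B+E^{-1})$ by at most $4$. Thus $\Psi$ falls by at least one.

For a direct shift, let

$$\xi=\frac{\det E_+}{\det E}=1+t^2s^TE^{-1}s.$$

The shift multiplies $\det H$ by $1+64P^2$. It multiplies $\det(H+E)$ by $1+2t^2s^T(H+E)^{-1}s\le2\xi$. Thus $\Psi$ increases by at most $\frac12\log_2\xi-\log_2(4P)$.

After $i$ inverse shifts and $j$ direct shifts, summation gives

$$0\le2d\log_2\frac\sigma{\sigma_0}+\frac12\log_2\frac{\det E}{\det E_0}-j\log_2(4P)-i.\tag{4.9}$$

The matrix $Z$ has rank at most $j$ and norm at most one. The sizing test did not end the cycle before the most recent direct shift. By interlacing, at most $d$ eigenvalues of $Z$ are $\ge P^2\sigma^2$. Using $E\preceq\sigma^2I+Z$, we obtain

$$\frac12\log_2\frac{\det E}{\det E_0}\le2d\log_2\frac\sigma{\sigma_0}+d\log_2\frac2\sigma+j\log_2(2P).$$

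Substitution in (4.9) yields

$$i+j\le5d\log_2(2/\sigma_0)\le5dJ<m.$$

Hence the cycle does not fail.

Now suppose that the cycle ends with a sizing exit. The set $t\sum_l[-s_l,s_l]$ contains the ellipsoid $Z^{1/2}\mathbb B$. By (4.7), $S$ then contains a $d$-dimensional ball about $c$ of radius $7P\sigma/8$.

Apply Theorem 3.1 with $k+1$ in place of $k$. Its conditions on $\ell$ and $f(c)$ follow from (4.2) and (4.3). It gives a ball about $c$ of radius $112\sigma$ in a subspace of codimension at most $2d$. Since $112\sigma\ge16(4\sigma)$, (4.6) is preserved.

This last step is the only one that uses the Hessians. If $P\ge2^{12}/\epsilon$, then $P\sigma>1$ in every cycle, and a sizing exit cannot occur. □

THEOREM 4.1. *Let $f$ be convex and $C^2$, satisfy* (1.1), *and have $\nabla^2f(x)\in\mathcal K(k,\theta)$ for all $x$. The algorithm returns an $\epsilon$-solution within*

$$O\big(\theta k^6\log(2k\theta)\log^4(2/\epsilon)\big)$$

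*evaluations. Its other arithmetic is at most $O(nk\log(2/\epsilon))$ times this bound.*

*Proof.* Combine the two lemmas with $P^2=O(\theta k^3)$ and $m=O(kJ)$.

Store $H$ as $\sigma^2I$ plus at most $m$ rank-one terms. In an aggregation, $Bp'$ is a combination of $w$ and $y$ determined by a problem in two variables. Steps 2 and 3 thus cost $O(nm)$ operations.

The sizing test changes only after a direct shift. It is an inertia computation on a shifted Gram matrix of order at most $m$. Its total cost per cycle is $O(nm^2+m^4)$, which is within the stated bound. □

The parameters need not be known.

COROLLARY 4.1. *There is a method, given only $x_0$, $R$, $L$ and $\epsilon$, that finds an $\epsilon$-solution of every convex $C^2$ problem satisfying* (1.1) *within*

$$O\big(K^7\log(2K)\log^4(2/\epsilon)\big),\qquad K=\min\{\chi(f),\epsilon^{-1/2}\},$$

*evaluations.*

*Proof.* Run the algorithm with $k=\theta=1,2,4,\dots$ until a run returns. Lemma 4.1 bounds the cost of every run and certifies the output. Since $P\ge2^{16}k^2$, Lemma 4.2 excludes failure once $k\ge K$. The bounds for the runs sum to a constant times the last one. □

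## 5. Complexity in terms of ω and other measures.

We begin with a form of the classical lower bound for quadratics [5], [6]. The proof is included because we need to know the whole spectrum of the examples. Let $T_p$ be the tridiagonal matrix of order $p$ with $2$ on the diagonal and $-1$ beside it.

LEMMA 5.1. *Let $j\ge0$, $p=2j+1$ and $3j+2\le k\le n$. Put $D_0=T_p\oplus2I_{k-p}$, and fix a positive semidefinite $D'$ of order $n-k$ with $\|D'\|\le8$. If $\epsilon<1/(136(j+1)^2)$, no method using $j$ evaluations finds an $\epsilon$-solution for all quadratics satisfying* (1.1) *whose Hessians have the form $UD_0U^T\oplus D'$ with $U$ orthogonal.*

*Proof.* For orthonormal $u_1,\dots,u_p\in\mathbb R^k$, take

$$f(x,x')=\|x\|^2-\sum_{i<p}(u_i^Tx)(u_{i+1}^Tx)-u_1^Tx+\tfrac12x'^TD'x'.$$

A minimizer is $x=\sum_i(1-i/(p+1))u_i$, $x'=0$, and $f^*=-p/(2p+2)$. Thus (1.1) holds with $x_0=0$, $R=\sqrt p$ and $L=17R$.

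When the $i$th query is made, choose $u_i$ orthogonal to the earlier $u_l$ and to the $x$-parts of all queries so far. Since the later $u_l$ are chosen in the same way, the answer depends only on $u_1,\dots,u_i$. After $j$ queries, choose the remaining vectors orthogonal to the output as well. This is possible because $k\ge p+j+1$.

The output has $u_i^Tx=0$ for $i>j$, so its value is at least $-j/(2j+2)$. Its error is at least $1/(4j+4)$, whereas $LR<34(j+1)$. □

THEOREM 5.1. *Let $\Omega\ge1$. Suppose that $f$ is $C^2$ with* s.p.d. *Hessians, satisfies* (1.1), *and has*

$$n\log\min\big\{\omega(\nabla^2f(x)),\ \omega(\nabla^2f(x)^{-1})\big\}\le\Omega\qquad\text{for all }x.$$

*Then the algorithm of* §4, *with $k=\lfloor\Omega\rfloor+1$ and $\theta=30$, finds an $\epsilon$-solution within*

$$O\big(\Omega^6\log(2\Omega)\log^4(2/\epsilon)\big)$$

*evaluations.*

*Conversely, if $2j+1\le\Omega$, $n\ge3j+2$ and $\epsilon<1/(136(j+1)^2)$, every method needs more than $j$ evaluations on some function in this class.*

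*Proof.* The upper bound follows from Proposition 2.1(iii) and Theorem 4.1. For the converse, take $k=n$ in Lemma 5.1. Since $\det T_p=p+1$, the Hessians satisfy $\omega^n=2^p/(p+1)\le e^\Omega$. □

COROLLARY 5.1. *Suppose in addition that $\mu I\preceq\nabla^2f\preceq MI$, with $\mu>0$ and $M$ known. Then a point within $\epsilon R$ of the minimizer can be found with*

$$O\big(\Omega^6\log(2\Omega)\log^4(2M/\mu)\log(2/\epsilon)\big)$$

*evaluations.*

*Proof.* We can take $L=3MR$. A $\mu/(24M)$-solution is then within $R/2$ of the minimizer. Restart from it with $R$ halved. □

We now allow other measures. Call a nonempty set $\mathcal C$ of positive semidefinite matrices *admissible* if it is invariant under orthogonal similarity and one of the following holds:

- $\mathcal C$ is convex;
- the members of $\mathcal C$ are s.p.d. and their inverses form a convex set.

Examples are the sublevel sets of $\omega$, $\kappa$, $\psi$, or any unitarily invariant norm, applied to the matrix or to its inverse. For $\omega$, convexity follows from [1, Proposition 2.1(iv)].

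Let $\mathcal N(\mathcal C,\epsilon)$ be the least number of evaluations with which some method finds an $\epsilon$-solution for every $C^2$ function that satisfies (1.1) and has all its Hessians in $\mathcal C$. Let $\mathcal Q(\mathcal C,\epsilon)$ be the corresponding number for quadratics.

THEOREM 5.2. *There is an absolute constant $C$ such that, for every $n$, every admissible $\mathcal C$ and every $\epsilon\in(0,1)$,*

$$\mathcal Q(\mathcal C,\epsilon)\le\mathcal N(\mathcal C,\epsilon)\le C\big(1+\mathcal Q(\mathcal C,\epsilon)\big)^{15}\log^4(2/\epsilon).$$

*The upper bound is attained by the method of Corollary* 4.1, *which does not depend on $\mathcal C$.*

*Proof.* The first inequality is clear. Put $j=\mathcal Q(\mathcal C,\epsilon)$. By Corollary 4.1, it suffices to prove

$$\min\{\chi(\mathcal C),1/\epsilon\}\le136(j+1)^2.\tag{5.1}$$

Suppose that this is false, and let $k=8(j+1)^2$. Then some member of $\mathcal C$ lies outside $\mathcal K(k,k)$, and in particular $2k\le n$.

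Let $\mathcal C_0$ be $\mathcal C$ if that set is convex, and the set of inverses otherwise. By Proposition 2.1(i), $\mathcal C_0$ contains a diagonal matrix with entries $\lambda_1\ge\dots\ge\lambda_n$ such that

$$\lambda_k>k\alpha,\qquad\alpha:=\lambda_{n+1-k}.$$

By averaging over permutations, we may replace its first $k$ entries by their mean $\beta>k\alpha$.

Choose any $\nu_1,\dots,\nu_k\in[\alpha,\beta/2]$. For each $i\le k$ in turn, take a convex combination of the current matrix and the matrix with entries $i$ and $n+1-i$ exchanged. This lets us replace

$$(\beta,\ \lambda_{n+1-i})\quad\text{by}\quad(\beta+\lambda_{n+1-i}-\nu_i,\ \nu_i).$$

The resulting member of $\mathcal C_0$ has the $\nu_i$ among its eigenvalues, and its whole spectrum lies in $[\alpha,\beta]$.

The eigenvalues of $T_p$, $p=2j+1$, are $4\sin^2(i\pi/(2p+2))$. Hence the eigenvalues $\delta_i$ of the matrix $D_0$ in Lemma 5.1 lie in $[8/k,4]$. If $\mathcal C_0=\mathcal C$, take $\nu_i=\beta\delta_i/8$. Otherwise take $\nu_i=4\alpha/\delta_i$. Both choices lie in $[\alpha,\beta/2]$.

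In either case there is a fixed $D'$ with $\|D'\|\le8$ such that $\mathcal C$ contains a fixed positive multiple of $UD_0U^T\oplus D'$ for every orthogonal $U$. Multiplying $f$ and $L$ by the same constant does not change the problem. Lemma 5.1 now shows that $j$ evaluations do not suffice for quadratics, a contradiction. □

Together, (5.1) and Corollary 4.1 identify $\min\{\chi(\mathcal C),1/\epsilon\}$ as the quantity governing both complexities, up to fixed powers and the factor $\log^4(2/\epsilon)$. The table lists some cases of Theorem 4.1. The third row uses $n\log\omega(A)=\min_{\tau>0}\psi(A/\tau)-n$.

*Evaluations under pointwise conditions on $A=\nabla^2f(x)$.*

| Condition at every point | Bound, omitting the factor $O(\log^4(2/\epsilon))$ |
|---|---|
| $\kappa(A)\le\theta$ | $\theta\log(2\theta)$ |
| $n\log\omega(A)\le\Omega$ or $n\log\omega(A^{-1})\le\Omega$ | $\Omega^6\log(2\Omega)$ |
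| $\psi(A)\le n+\Omega$ or $\psi(A^{-1})\le n+\Omega$ | $\Omega^6\log(2\Omega)$ |
| $A\succeq0$ only | $n^6\log(2n)$ |

## 6. Concluding remarks.

We have shown that the advantage of $\omega$ over $\kappa$ extends from quadratics to all convex $C^2$ functions, at a polynomial cost. A few very large and a few very small eigenvalues can be tolerated at every point, however their eigenvectors move.

Both kinds of exceptional eigenvalue occur in

$$f(x)=\sum_i\big(\delta^2+\operatorname{dist}(x,F_i)^2\big)^{1/2}+h(Mx).$$

Here $\delta>0$, the $F_i$ are finitely many affine subspaces of dimension at most $p$, the matrix $M$ has $p$ rows, and $h$ is convex and $C^2$. The Hessian of the sum is $\tau(x)(I-W(x))$, with $W(x)\succeq0$ and $\operatorname{trace}W(x)\le p+1$. The last term adds a positive semidefinite matrix of rank at most $p$. Thus $\nabla^2f\in\mathcal K(2p+2,2)$. Under (1.1), the number of evaluations is polynomial in $p$ and $\log(1/\epsilon)$, independently of $n$, $\delta$ and the number of terms. The case $p=0$ is a smoothed form of the geometric median problem treated in [13].

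The exponents and constants in our bounds have not been optimized, and we make no claim about practical performance. Some power is needed in Theorem 5.2. With no restriction on the Hessians and $n$ large, quadratics take $O(\epsilon^{-1/2})$ evaluations, while general Lipschitz convex functions, even after smoothing, need order $\epsilon^{-2}$ [5], [6]. Theorem 5.1 leaves a gap between the first and sixth powers of $\Omega$. It also remains open whether the sized DFP or inverse-sized BFGS method of [1], with a standard line search, satisfies a bound of this kind.
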